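\documentclass[a4paper,10pt,oneside]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{geometry}
\usepackage{hyperref}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\va}[1]{\boldsymbol{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Value}{\textsc{Value}}
\newcommand{\Coin}{\textsc{Coin}}
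\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\avar}{AV@R}

\title{Shannon capacity and upper bounds\\ for risk-averse multistage stochastic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a risk-neutral multistage program, a few simulations of a policy give an upper bound on the optimal value.
We determine how many are needed when the objective is a nested polyhedral risk measure.
Over $T$ stages, a bound that is valid and tight with high probability requires $e^{CT+o(T)}$ scenarios in the worst case, where $C$ is the Shannon capacity of the channel whose rows are the extreme probabilities of the risk measure.
We give an algorithm that attains this rate for every policy with bounded cost, whatever the dimension of the state.

\paragraph{Keywords.} Stochastic programming, SDDP, Risk measures, Statistical upper bounds, Channel capacity

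\paragraph{AMS subject classification.} 90C15, 90C39, 65C05, 68Q25
\end{abstract}

\section{Introduction}

Multistage stochastic linear programs with stagewise independent noise, such as those of hydrothermal planning, are commonly solved by Stochastic Dual Dynamic Programming (SDDP)~\cite{PP91}.
The algorithm produces a policy and a lower bound on the optimal value.
To know when to stop, one also needs an upper bound.
When the objective is an expectation, simulating the policy provides one, and the sample size depends neither on the number of stages nor on the dimension of the state.

Risk aversion is usually modeled by nesting coherent risk measures~\cite{ADEH99,Rus10}.
The lower bounds of SDDP survive this change~\cite{PMF13,STCS13}, but the simulation argument does not.
The value of a policy becomes an expectation under a worst-case probability, and that probability depends on the unknown risk-adjusted costs at all later nodes.

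To be specific, let each noise $\va\omega_t$, $t\in[T]$, take its values in $[J]$, with $J\ge2$ (boldface denotes random variables, and logarithms are natural).
As in da Costa and Lecl\`ere~\cite{CL23}, consider the risk-averse multistage linear program (RA-MSLP)
\begin{equation}\label{pb}
\begin{aligned}
\min_{\va x_t,\va y_t}\quad & \rho_1\Big(\va c_1^\top\va y_1+\rho_2\big(\cdots+\rho_T(\va c_T^\top\va y_T)\big)\Big)\\
\text{s.t.}\quad & (\va x_t,\va y_t)\in P_t(\va x_{t-1},\va\omega_t) && \forall t\in[T],\\
& (\va x_t,\va y_t)\text{ is a function of }(\va\omega_1,\dots,\va\omega_t) && \forall t\in[T].
\end{aligned}
\end{equation}
Here $P_t$ describes bounded linear constraints, and $\rho_t(z)=\max_{q\in\cQ_t}q^\top z$ for a known polytope $\cQ_t$ of probabilities on $[J]$.

The scenario tree has root $n_0$ and set of leaves $\cL=[J]^T$.
The children of an inner node $n$ are $n1,\dots,nJ$, and for a function $S$ on the tree we write $S(n\cdot)=(S(nj))_{j\in[J]}$.
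If $n$ has depth $t-1$, we write $\rho_n,\cQ_n,\dots$ for the objects of stage $t$.
Fix a feasible policy, and let $f(\ell)$ be its total cost along scenario $\ell$, rescaled to lie in $[0,1]$.
Its risk is $V(n_0)$, where
\begin{equation}\label{eq:V}
V(\ell)=f(\ell)\quad\text{for }\ell\in\cL,\qquad V(n)=\rho_n\big(V(n\cdot)\big)\quad\text{otherwise}.
\end{equation}
Any upper bound on $V(n_0)$ is an upper bound for Problem~\eqref{pb}.
A \emph{query} simulates the policy along a scenario $\ell$ of our choice and returns $f(\ell)$.
We ask how many queries are needed to bound $V(n_0)$ tightly.

Earlier upper bounds are of two kinds.
Deterministic ones come from inner approximations~\cite{PMF13,BDZ17} or from SDDP applied to a dual problem~\cite{LCCLP20}; the latter method was extended to Problem~\eqref{pb} in~\cite{CL23}, motivated by the lack of a statistical bound.
They approximate functions of the state, and the known iteration bounds for cutting-plane methods that are polynomial in $T$ are exponential in its dimension~\cite{Lan22,Lec26}.
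Statistical bounds were proposed by Kozm\'ik and Morton~\cite{KM15}, using importance sampling, and by Guigues, Shapiro and Cheng~\cite{GSC23}, using a recursion along a single path.
These are cheap, but their expectation can remain strictly above $V(n_0)$.

There are also general estimators of nested expectations that reach any accuracy $\eps$.
Conditional sampling uses $O(\eps^{-2T})$ scenarios~\cite{SN05}, and the multilevel method of \c{S}en, Hu and Kuhn~\cite{SHK26} uses $O(\eps^{-2}\log^{2T-2}(1/\eps))$ for Lipschitz integrands.
The method of~\cite{BJK20} is polynomial in $T$ when the nonlinear terms have a bounded total Lipschitz constant.
Sparse sampling~\cite{KMN02} treats a maximum over $K$ expectations at each stage with $(K\cdot\mathrm{poly}(T/\eps))^T$ samples, and comes with a lower bound of order $K^T$ for deterministic trees.
None of these results identifies the growth in $T$ for a given risk measure, even for $\avar$.
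The closest analogue of our answer is the theorem of Chatterjee and Diaconis~\cite{CD18}, by which importance sampling for one \emph{known} target needs about $e^{\KL}$ samples.
Here the target is unknown, and finding it is the difficulty.

\paragraph{Contributions}
We i) attach to each polyhedral risk measure a capacity $C$, and show that every valid and tight upper bound needs $e^{CT-O(\sqrt T)}$ queries;
ii) construct a regularized Bellman operator whose upper approximations improve at a guaranteed rate under a linear recursion;
iii) turn this recursion into a sampling algorithm that uses $e^{CT+o(T)}$ queries;
and iv) compute $C$ for the mean-$\avar$ measures used in practice.
The main result is Theorem~\ref{th:main}, whose harder half is the upper bound.

\section{Capacity of a risk-averse MSLP}\label{sec:capacity}

\subsection{Counting scenarios with AV@R}\label{sec:avar}

We begin with the case where the noise is uniform on $[J]$ and every stage uses
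\begin{equation}\label{eq:meanavar}
\rho=\beta\,\EE+(1-\beta)\avar_\alpha,\qquad \alpha\in(0,1),\quad\beta\in[0,1],\quad \alpha J\in\mathbb N .
\end{equation}
The extreme probabilities of $\rho$ have density $\bar\gamma:=\beta+(1-\beta)/\alpha$ on $\alpha J$ outcomes, and density $\beta$ on the others.

Without randomization, one can hardly improve on enumerating the tree.
Indeed, suppose that a deterministic procedure certifies $V(n_0)\le\eps$ when $f\equiv0$.
Setting $f=1$ on the leaves it did not query leaves its answer unchanged, and $V(n_0)$ is at least the mean of $f$.
So it made at least $(1-\eps)J^T$ queries.

A randomized procedure has to come across the scenarios that carry the risk.
Choose an extreme probability at each node and draw a scenario accordingly.
The logarithm of its density with respect to the uniform law is a sum of $T$ independent terms, each with mean
\begin{equation}\label{eq:Cab}
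C(\alpha,\beta):=\alpha\bar\gamma\log\bar\gamma+(1-\alpha)\beta\log\beta .
\end{equation}
The resulting probability is therefore concentrated on a fraction of about $e^{-C(\alpha,\beta)T}$ of the tree.
We will see that $C(\alpha,\beta)$ is the exact exponent of the problem, rather than the exponent $\log\bar\gamma$ of the largest density.

\subsection{Polyhedral risk measures and capacity}

A general polyhedral risk measure comes with no reference probability, only with a set $\cQ=\mathrm{conv}\{q^1,\dots,q^K\}$.
We read the matrix $(q^k_j)$ as a channel with input $k$ and output $j$.
Let $\KL(q\|p)=\sum_jq_j\log(q_j/p_j)$.

\begin{definition}
The \emph{capacity} of $\cQ$ is
\[
C(\cQ):=\max_{w}\ \sum_{k\in[K]}w_k\KL\Big(q^k\,\Big\|\,\sum_{l\in[K]}w_lq^l\Big),
\]
where $w$ ranges over the probabilities on $[K]$.
\end{definition}

Let $w$ be optimal and $p=\sum_kw_kq^k$.
The optimality conditions \cite[Theorem~4.5.1]{Gal68} state that $\KL(q^k\|p)\le C(\cQ)$ for every $k$.
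By convexity,
\begin{equation}\label{eq:radius}
\KL(q\|p)\le C(\cQ)\qquad\forall q\in\cQ .
\end{equation}
It follows that $C(\cQ)=\min_{p'}\max_{q\in\cQ}\KL(q\|p')$, so the capacity depends only on $\cQ$.
It lies in $[0,\log J]$.
It equals $0$ for an expectation and $\log J$ for the worst case over all outcomes.
For~\eqref{eq:meanavar}, the uniform weights $w$ give the uniform $p$, and every extreme probability is at divergence $C(\alpha,\beta)$ from it.
Hence the capacity is $C(\alpha,\beta)$.

\subsection{Multistage risk-averse scenario complexity}

We denote by $C_t$, $w_t$ and $p_t$ the capacity, optimal weights and output law of $\cQ_t$, and set $C_{[T]}=\sum_{t\in[T]}C_t$.
An \emph{$(\eps,\delta)$-upper bound} is a randomized procedure that makes adaptive queries and returns $\va U$ such that
\[
\PP\big[\,V(n_0)\le\va U\le V(n_0)+\eps\,\big]\ge1-\delta\qquad\text{for every }f:\cL\to[0,1].
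\]
Let $\cN(\eps,\delta)$ be the infimum, over these procedures, of the largest expected number of queries over all $f$.

\begin{theorem}\label{th:main}
There is a universal constant $\kappa$ with the following property.
For all $J\ge2$, $T\geq1$, $\cQ_1,\dots,\cQ_T$, $\eps\in(0,1)$, $\delta\in(0,1/2)$ and every integer $r\ge\max\{2,\log J\}$,
\begin{align}
\log\cN(\eps,\delta)&\ \ge\ C_{[T]}-2\sqrt{\frac{JT}{(1-\eps)(1-2\delta)}}+\log\Big(\frac12-\delta\Big),\label{eq:lower}\\
\log\cN(\eps,\delta)&\ \le\ \Big(1+\kappa\frac{\log(rJ)}{r}\Big)\Big(C_{[T]}+\frac{3T}{r^2}+\kappa e^{2r}\log\frac{\log(6/\delta)}{\eps}\Big).\label{eq:upper}
\end{align}
\end{theorem}

\begin{corollary}\label{cor:main}
For fixed $J$, $\eps$ and $\delta$, as $T\to\infty$,
\[
C_{[T]}-O(\sqrt T)\ \le\ \log\cN(\eps,\delta)\ \le\ C_{[T]}+O\Big(\frac{T\log\log T}{\log T}\Big).
\]
In particular, if $\cQ_t=\cQ$ for all $t$, then $\frac1T\log\cN(\eps,\delta)\to C(\cQ)$.
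The limit is the same if $\eps\le1/2$ varies with $T$, provided that $\log(1/\eps)=o(T)$.
\end{corollary}

\begin{proof}
Recall that $C_{[T]}\le T\log J$.
For the first claim, take $r=\lfloor\frac14\log T\rfloor$.
For the last one, let $r\to\infty$ slowly enough that $e^{2r}\log(1/\eps)=o(T)$.
\end{proof}

Thus, to first order in the exponent, a bound of accuracy $e^{-o(T)}$ costs no more than a bound that is merely nontrivial.
We prove~\eqref{eq:lower} next, and~\eqref{eq:upper} in Sections~\ref{sec:operator} and~\ref{sec:algorithm}.

\subsection{Bounding the number of scenarios from below}

We hide the costly scenarios at random, following Shannon's threshold argument for random codes~\cite{Sha57}.

\begin{proof}[Proof of~\eqref{eq:lower}]
At each inner node $n$, independently, draw an extreme probability $\va q_n$ of $\cQ_n$ according to $w_n$.
Let $\va\QQ$ be the law on $\cL$ with these transitions.
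For a leaf $\ell=(j_1,\dots,j_T)$, put $\va D(\ell)=\va\QQ(\ell)/\prod_tp_{t,j_t}$, with $0/0=0$.
Then $\EE\,\va D(\ell)\le1$.
Set
\[
x=2\sqrt{\frac{JT}{(1-\eps)(1-2\delta)}},\qquad
\va f(\ell)=\begin{cases}1&\text{if }\log\va D(\ell)\ge C_{[T]}-x,\\0&\text{otherwise,}\end{cases}
\]
and let $\va V$ be the risk of $\va f$.
By Markov's inequality, $\PP[\va f(\ell)=1]\le e^{x-C_{[T]}}$ for each $\ell$.

Now draw the transitions, and then a leaf $\va\ell$ from $\va\QQ$.
Under this joint law, $\log\va D(\va\ell)$ is a sum of $T$ independent terms.
The $t$-th term equals $\log(q^k_j/p_{t,j})$ with probability $w_{t,k}q^k_j$, so its mean is $C_t$.
Its square is at most $\log^2q^k_j+\log^2p_{t,j}$, and $y\log^2y\le1$ on $[0,1]$, so its variance is at most $2J$.
Chebyshev's inequality gives $\EE[\va\QQ(\va f=0)]\le2JT/x^2$.
Since $\va V\ge\va\QQ(\va f=1)$, we obtain
\[
\PP[\va V\le\eps]\le\frac{2JT}{x^2(1-\eps)}=\frac12-\delta .
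\]

Consider an $(\eps,\delta)$-upper bound that makes $N$ queries on average when $f\equiv0$.
Run it on $0$ and on $\va f$, with the same internal randomness.
The first run is independent of $\va f$, and the two runs agree unless the first one queries a leaf where $\va f=1$.
The output $\va U$ of the second run therefore satisfies $\PP[\va U\le\eps]\ge1-\delta-Ne^{x-C_{[T]}}$.
On the other hand, $\PP[\va U\le\eps]\le\PP[\va U<\va V]+\PP[\va V\le\eps]\le1/2$.
Hence $N\ge(\frac12-\delta)e^{C_{[T]}-x}$.
\end{proof}

\begin{remark}
Convexity of the underlying problem does not remove this obstruction.
Let the state $x=(x_1,\dots,x_T)$ lie in a product of $T$ simplices of $\RR^J$, and let the dynamics store the noise $\va\omega_t$ as a vertex of the $t$-th simplex.
For a $\{0,1\}$-valued $f$, take as only cost the convex polyhedral function
\[
g(x)=\max\Big\{0,\ \max_{\ell:\,f(\ell)=1}h_\ell(x)\Big\},\qquad h_\ell(x)=1-3\sum_{t\in[T]}(1-x_{t,j_t}).
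\]
There is nothing to decide, and the optimal value is $V(n_0)$.
At any $x$, at most one leaf has $h_\ell(x)\ge0$, so one query to $f$ gives the value and a subgradient of $g$.
Thus~\eqref{eq:lower} also holds for any method that bounds the \emph{optimal value} using a first-order oracle for the final cost.
\end{remark}

\section{Regularized risk-averse Bellman operator}\label{sec:operator}

We now approximate a rescaled version of~\eqref{eq:V} from above, by a sequence of linear problems.
Each of them will multiply the sampling effort by about $e^r$ and reduce the error by $r$.
About $C_{[T]}/r$ of them will be enough.

Several ingredients are classical.
Entropic smoothing of Bellman equations is used for planning in~\cite{GDMMV19}, and smoothing by a random perturbation is standard in online optimization~\cite{KV05}.
The exponential change of variables comes from linearly solvable control~\cite{Tod09}.
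Our equation remains nonlinear after this change, and we bound it by cuts, as in policy iteration~\cite{PB79} and as~\cite{CL23} does for concave homogeneous dual value functions.
The key estimate, which we have not seen elsewhere, is Proposition~\ref{pr:cut}.

\subsection{Entropic regularization}

For $\cQ$, $p$ and $C=C(\cQ)$ as in~\eqref{eq:radius}, define
\[
\varphi(z):=\max_{q\in\cQ}\ q^\top z-\KL(q\|p),\qquad z\in\RR^J .
\]
The objective is strictly concave, and we denote its maximizer by $q(z)$.
Exponentials and logarithms of vectors are taken componentwise.

\begin{lemma}\label{le:phi}
For all $y,z\in\RR^J$, we have $\rho(z)-C\le\varphi(z)\le\rho(z)$ and
\[
q(z)^\top y\ \le\ \varphi(z+y)-\varphi(z)\ \le\ \min\big\{\rho(y),\ \log(q(z)^\top e^y)\big\}.
\]
\end{lemma}

\begin{proof}
Everything except the logarithmic bound follows directly from the definition and~\eqref{eq:radius}.
Let $p^z$ be the probability proportional to $(p_je^{z_j})_j$.
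Then $q^\top z-\KL(q\|p)=\log(p^\top e^z)-\KL(q\|p^z)$, so $q(z)$ minimizes $\KL(\cdot\|p^z)$ over the convex set $\cQ$.
Csisz\'ar's inequality \cite[Theorem~2.2]{Csi75} states that $\KL(q\|p^z)\ge\KL(q\|q(z))+\KL(q(z)\|p^z)$ for all $q\in\cQ$.
Therefore
\[
q^\top(z+y)-\KL(q\|p)\le\varphi(z)+q^\top y-\KL(q\|q(z))\le\varphi(z)+\log(q(z)^\top e^y),
\]
where the last step is Jensen's inequality.
It remains to maximize over $q$.
\end{proof}

\subsection{A smoothed and discounted operator}

Fix an integer $r\ge\max\{2,\log J\}$, and set
\begin{equation}\label{eq:param}
\sigma=\frac1{r^2},\qquad M=2e^r-1,\qquad\eta=\frac1{M+1},\qquad m=rM,\qquad a=\frac{m+M}{m+M-r}\in(1,2].
\end{equation}
For an inner node $n$, let
\[
\bar C_n=C_n+2\sigma,\qquad\lambda_n=1-\bar C_n/m .
\]
Since $\bar C_n\le r+1/2\le M$, we have $\lambda_n\in[1/2,1)$.
For a leaf we put $\lambda_\ell=0$.
We denote by $\Lambda$ the product of the $T$ factors $\lambda_n$ over the inner nodes of a scenario, which is the same for all scenarios.

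Our algorithm will only see noisy values.
The noise will have a known law $\nu$, and we build it into the operator, so that it causes no bias.
For now we only assume that, if $\va\xi_0,\dots,\va\xi_J$ are independent with law $\nu$ and $\va\zeta=\max_j|\va\xi_j|$, then
\begin{equation}\label{eq:noise}
\EE\,e^{v\va\zeta}\le e^{\sigma v}\qquad\forall v\in[0,2r].
\end{equation}
In particular $\EE\va\zeta\le\sigma$.
With $\va\xi=(\va\xi_1,\dots,\va\xi_J)$ and $\va z=\lambda_n(z+\va\xi)$, define
\begin{equation}\label{eq:B}
\cB_n(z):=C_n+\sigma+\log\EE\,e^{\varphi_n(\va z)},\qquad
\mu_n(z):=\frac{\EE\big[e^{\varphi_n(\va z)}q_n(\va z)\big]}{\EE\,e^{\varphi_n(\va z)}}\in\cQ_n .
\end{equation}

\begin{lemma}\label{le:B}
For every inner node, whose index we omit, and all $y,z\in\RR^J$,
\begin{gather}
\lambda\rho(z)\le\cB(z)\le\lambda\rho(z)+\bar C,\label{eq:sandwich}\\
\lambda\mu(z)^\top y\le\cB(z+y)-\cB(z)\le\lambda\rho(y),\label{eq:sub}\\
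\cB(z+y)-\cB(z)\le\log\big(1-\lambda+\lambda\mu(z)^\top e^y\big).\label{eq:cut}
\end{gather}
In particular, $\cB$ is convex and nondecreasing.
\end{lemma}

\begin{proof}
Lemma~\ref{le:phi} gives $\lambda\rho(z)-C-\va\zeta\le\varphi(\va z)\le\lambda\rho(z)+\va\zeta$.
Jensen's inequality and~\eqref{eq:noise} then give~\eqref{eq:sandwich}.
Let $\tilde\EE$ be the expectation with density proportional to $e^{\varphi(\va z)}$.
Then $\mu(z)=\tilde\EE\,q(\va z)$ and
\[
\cB(z+y)-\cB(z)=\log\tilde\EE\,e^{\varphi(\va z+\lambda y)-\varphi(\va z)} .
\]
Lemma~\ref{le:phi} and Jensen's inequality yield~\eqref{eq:sub}.
The same lemma bounds this difference by $\log(\mu(z)^\top e^{\lambda y})$, and $e^{\lambda y}\le1-\lambda+\lambda e^y$ gives~\eqref{eq:cut}.
Finally, by~\eqref{eq:sub}, $\cB$ has a nonnegative subgradient at every point.
\end{proof}

For a \emph{scale} $\theta\ge0$, let $S^\theta$ be the solution of
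\[
S^\theta(\ell)=\theta f(\ell)\quad\text{for }\ell\in\cL,\qquad S^\theta(n)=\cB_n\big(S^\theta(n\cdot)\big)\quad\text{otherwise}.
\]
Since $\lambda_nm+\bar C_n=m$, a backward induction using~\eqref{eq:sandwich} shows that
\begin{equation}\label{eq:approx}
\Lambda\theta V(n_0)\le S^\theta(n_0)\le\Lambda\theta V(n_0)+m .
\end{equation}
Our goal is thus to approximate $S^\theta$ at a scale where $\Lambda\theta$ is of order $m/\eps$.

\subsection{Cuts and upper value functions}

A function $S$ on the tree is a \emph{$\theta$-supersolution} if its slack $s$ is nonnegative, where
\[
s(\ell)=S(\ell)-\theta f(\ell)\quad\text{for }\ell\in\cL,\qquad s(n)=S(n)-\cB_n\big(S(n\cdot)\big)\quad\text{otherwise}.
\]
By monotonicity, $G:=S-S^\theta$ is then nonnegative.
We call $\max_nG(n)$ the \emph{gap} of $S$.

Inequality~\eqref{eq:cut} is a linear cut in the variables $e^S$.
Writing $\mu_n=\mu_n(S(n\cdot))$, and replacing every $\cB_n$ by its cut at $S(n\cdot)$, we are led to the linear recursion
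\begin{equation}\label{eq:X}
X(n)=e^{-s(n)}\big(1-\lambda_n+\lambda_n\mu_n^\top X(n\cdot)\big).
\end{equation}
At a leaf, it reads $X(\ell)=e^{-s(\ell)}$.
This is a risk-neutral equation.
If a walk starts from $n$, moves according to $\mu$ and is stopped with probability $1-\lambda$ at each node, then $X(n)$ is the mean of $\exp(-\text{total slack collected})$.

\begin{proposition}\label{pr:cut}
Let $S$ be a $\theta$-supersolution with gap at most $M$.
Then $0<X\le1-\eta G$.
Moreover, if
\begin{equation}\label{eq:Y}
X(n)+\lambda_n\eta\le Y(n)\le X(n)+\eta\qquad\text{at every node }n,
\end{equation}
then $S+\log Y$ is a $\theta$-supersolution with gap at most $M-r$.
\end{proposition}

\begin{proof}
Positivity of $X$ is clear.
Let $\bar G(n)=\lambda_n\mu_n^\top G(n\cdot)$, which is $0$ at a leaf.
At a leaf $G=s$, and at an inner node we apply~\eqref{eq:sub} with $z=S(n\cdot)$ and $y=-G(n\cdot)$.
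In both cases, $G(n)\le s(n)+\bar G(n)$.
Since $G(n)\le M$, we also have $\eta\le1-\eta G(n)$.
If $X\le1-\eta G$ at the children of $n$, it follows that
\[
e^{s(n)}X(n)\le1-\eta\bar G(n)\le1-\eta G(n)+\eta s(n)\le\big(1-\eta G(n)\big)\big(1+s(n)\big).
\]
As $1+s\le e^s$, this proves the first claim by backward induction.

At a leaf, $S+\log Y\ge S+\log X=\theta f$.
At an inner node, \eqref{eq:cut}, \eqref{eq:X} and~\eqref{eq:Y} give
\begin{align*}
\cB_n\big(S(n\cdot)+\log Y(n\cdot)\big)
&\le S(n)-s(n)+\log\big(1-\lambda_n+\lambda_n\mu_n^\top X(n\cdot)+\lambda_n\eta\big)\\
&\le S(n)+\log\big(X(n)+\lambda_n\eta\big)\le S(n)+\log Y(n).
\end{align*}
So $S+\log Y$ is a supersolution.
Its distance to $S^\theta$ at any node is
\[
G+\log Y\le G+\log\big(\eta(M+2-G)\big).
\]
The right-hand side is increasing in $G\in[0,M]$, and equals $M+\log(2\eta)=M-r$ at $G=M$.
\end{proof}

The two constants in this proposition match: $Y$ is never smaller than about $e^{-r}$, so it can be estimated from about $e^r$ walks, and the gap decreases by $r$.
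We spend this decrease on raising the scale.

\begin{proposition}\label{pr:scale}
If $S$ is a $\theta$-supersolution with gap at most $M-r$, then $aS$ is an $a\theta$-supersolution with gap at most $M$.
\end{proposition}

\begin{proof}
By~\eqref{eq:sub} and~\eqref{eq:sandwich}, $\cB_n(az)\le\cB_n(z)+(a-1)\lambda_n\rho_n(z)\le a\cB_n(z)$.
Hence $aS$ is an $a\theta$-supersolution.
In the other direction, convexity gives
\[
a\cB_n(z)\le\cB_n(az)+(a-1)\cB_n(0)\le\cB_n(az)+(a-1)\bar C_n .
\]
We claim that $aS^\theta\le S^{a\theta}+(a-1)m$.
This holds at the leaves.
If it holds at the children of $n$, then monotonicity and~\eqref{eq:sub} give
\[
aS^\theta(n)\le S^{a\theta}(n)+(a-1)(\lambda_nm+\bar C_n)=S^{a\theta}(n)+(a-1)m .
\]
Consequently, $aS-S^{a\theta}\le a(M-r)+(a-1)m=M$.
\end{proof}

We start from $S_0:=S^0+1$, which depends on the depth of the node but not on $f$.
By~\eqref{eq:sub}, it is a $1$-supersolution, and its gap is at most $1$ because $S^1\ge S^0$.
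We then iterate
\begin{equation}\label{eq:iter}
S_{k+1}=a\,(S_k+\log Y_k).
\end{equation}
As long as each $Y_k$ satisfies~\eqref{eq:Y} for $S=S_k$ and $\theta=a^k$, the two propositions show that $S_k$ is an $a^k$-supersolution with gap at most $M$.

\section{Algorithm and examples}\label{sec:algorithm}

In this section we sample the iterates~\eqref{eq:iter} without ever storing them, and count the queries.
Simulating successive corrections recursively is an idea also used in~\cite{CG18,BJK20}.
Here we need to lose only a factor $e^{o(r)}$ per iteration, and we do so by keeping the law of the error exactly the same throughout.
We close with some examples.

\subsection{A risk-averse sampling algorithm}

Let $R\ge1$ be the smallest integer such that
\begin{equation}\label{eq:R}
\Lambda a^R\ge\frac{m+M+2\log(6/\delta)}{\eps}.
\end{equation}
Set $b=e^9$, $u=\lceil r^2\log(6J+6)\rceil$ and $N_i=2\cdot16^iu^2$.
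We take for $\nu$ the law of
\begin{equation}\label{eq:nu}
\va\xi_0=\sum_{i=1}^Ra^i\log\frac{N_i}{\va\Gamma_i},
\end{equation}
where the $\va\Gamma_i$ are independent Gamma variables with shape $N_i$ and scale $1$.
Lemma~\ref{le:noise} in the appendix shows that~\eqref{eq:noise} holds and that $\EE\,e^{u|\va\xi_0|}\le6$.
Let $\chi=\EE\,e^{-\va\xi_0}$.

The algorithm consists of two mutually recursive procedures, and every call uses fresh randomness.
The first one turns coin flips into an estimate whose relative error has a known law, by the method of Huber~\cite{Hub17}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwResult{a sample of $S_k(n)+\va\xi_0$}
Set $\hat S\leftarrow a^kS_0(n)$\;
\For{$i=1$ \KwTo $k$}{
Call $\Coin(k-i,n)$ until it has returned $1$ exactly $N_i$ times\;
Let $\tau$ be a sum of independent standard exponential variables, one for each call\;
Set $\hat S\leftarrow\hat S+a^i\log\big((b+1)N_i/\tau\big)$\;
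}
\For{$i=k+1$ \KwTo $R$}{
Draw a Gamma variable $\Gamma$ with shape $N_i$, and set $\hat S\leftarrow\hat S+a^i\log(N_i/\Gamma)$\;
}
\Return $\hat S$\;
\caption{$\Value(k,n)$, for $0\le k\le R$}\label{alg:value}
\end{algorithm}

The second one simulates the walk of~\eqref{eq:X}.
A \emph{$k$-draw} at a node $n$ is obtained as follows.
Let $\hat{\va s}=\Value(k,n)$.
If $n$ is a leaf, query $f(n)$ and return
\[
\va Z=\chi^{-1}\exp\big(a^kf(n)-\hat{\va s}\big).
\]
Otherwise, let $\hat{\va z}_j=\Value(k,nj)$ for $j\in[J]$, and return
\[
\va Z=\chi^{-1}\exp\big(C_n+\sigma+\varphi_n(\lambda_n\hat{\va z})-\hat{\va s}\big),\qquad\va q=q_n(\lambda_n\hat{\va z}).
\]

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwResult{$1$ with probability $Y_k(n)/(b+1)$, and $0$ otherwise}
Set $W\leftarrow1$\;
\For{$d=0,1,2,\dots$}{
Make $L_d=4r^2(d+1)^2$ independent $k$-draws $(Z_l,q_l)$ at $n$\;
Set $W\leftarrow W\cdot\frac1{L_d}\sum_lZ_l$\;
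With probability $1-\lambda_n$, exit the loop\;
Choose $j$ with probability $\sum_lZ_lq_{l,j}\big/\sum_lZ_l$, and set $n\leftarrow nj$\;
}
\Return $1$ with probability $(\eta+\min\{W,b\})/(b+1)$, and $0$ otherwise\;
\caption{$\Coin(k,n)$, for $0\le k<R$}\label{alg:coin}
\end{algorithm}

We \emph{define} $Y_k(n):=\eta+\EE\min\{\va W,b\}$, where $\va W$ is the final weight in $\Coin(k,n)$, and we define $S_k$ by~\eqref{eq:iter}.
Both are deterministic functions on the tree.

\begin{proposition}\label{pr:correct}
For $0\le k\le R$, the function $S_k$ is an $a^k$-supersolution with gap at most $M$, and the output of $\Value(k,n)$ has the law of $S_k(n)+\va\xi_0$ at every node $n$.
\end{proposition}

\begin{proof}
We first check the law of the output.
The $i$-th loop of Algorithm~\ref{alg:value} flips a coin with success probability $\pi=Y_{k-i}(n)/(b+1)>0$.
A geometric sum of standard exponential variables is exponential with rate $\pi$, so $\tau$ has the law of $\va\Gamma_i/\pi$.
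The loop therefore adds $a^i\log Y_{k-i}(n)+a^i\log(N_i/\va\Gamma_i)$.
The loops are independent, and~\eqref{eq:iter} unrolls to $S_k=a^kS_0+\sum_{i=1}^ka^i\log Y_{k-i}$.
This proves the second claim.

We prove the first claim by induction on $k$.
Assume that it holds for some $k<R$, and let $s$, $\mu$ and $X$ be associated with $S_k$ and $\theta=a^k$.
By Propositions~\ref{pr:cut} and~\ref{pr:scale}, it suffices to show that $Y_k$ satisfies~\eqref{eq:Y}.

The values used in a $k$-draw at $n$ have independent errors with law $\nu$.
Definition~\eqref{eq:B} thus gives
\[
\EE\,\va Z=e^{-s(n)}\qquad\text{and, at an inner node,}\qquad\EE[\va Z\va q]=e^{-s(n)}\mu_n .
\]
Let $\bar{\va Z}$ be the average computed at step $d$ of Algorithm~\ref{alg:coin}, when the walk is at $n$.
The mean of $\bar{\va Z}$ times the indicator of stopping is $e^{-s(n)}(1-\lambda_n)$.
The mean of $\bar{\va Z}$ times the indicator of moving to $nj$ is $e^{-s(n)}\lambda_n\mu_{n,j}$.
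These quantities do not depend on $d$, and a backward induction using~\eqref{eq:X} shows that $\EE\,\va W=X(n)$ in $\Coin(k,n)$.

It remains to control the truncation at $b$.
We can write $\va Z=e^{-s(n)}e^{\va\Delta}/\EE\,e^{\va\Delta}$, where $\va\Delta$ is the perturbation of the exponent caused by the errors.
Since $\varphi_n$ is $1$-Lipschitz for the supremum norm, $|\va\Delta|\le2\va\zeta$.
By~\eqref{eq:noise}, we have $\EE\,e^{\va\Delta}\ge e^{-2\sigma}$ and
\[
\EE\,\va Z^r\le e^{4\sigma r}=e^{4/r}\le8 .
\]
Expand $\bar{\va Z}^r$ as an average over $r$-tuples of draws.
A tuple of distinct draws has mean $(\EE\va Z)^r\le1$.
The other tuples have mean at most $8$ by H\"older's inequality, and their proportion is at most $r^2/(2L_d)$.
Hence $\EE\,\bar{\va Z}^r\le1+(d+1)^{-2}$, conditionally on the previous steps of the walk.
It follows that $\EE\,\va W^r\le e^{\pi^2/6}\le6$, and so
\[
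0\le X(n)-\EE\min\{\va W,b\}\le\frac{\EE\,\va W^r}{b^{r-1}}\le6e^{-9(r-1)}\le\frac{e^{-2r}}{2r^3}\le(1-\lambda_n)\eta .
\]
The fourth inequality is $12r^3\le e^{7r-9}$, which holds for $r\ge2$.
The last one uses $\eta=e^{-r}/2$ and $1-\lambda_n\ge2\sigma/m\ge e^{-r}/r^3$.
This is~\eqref{eq:Y}.
\end{proof}

Our upper bound is
\begin{equation}\label{eq:U}
\va U:=\frac{\Value(R,n_0)+\log(6/\delta)}{\Lambda a^R}.
\end{equation}
By~\eqref{eq:approx} and Proposition~\ref{pr:correct}, $S_R(n_0)-\Lambda a^RV(n_0)$ lies in $[0,m+M]$.
Moreover, $\EE\,e^{|\va\xi_0|}\le6$ implies $\PP[|\va\xi_0|>\log(6/\delta)]\le\delta$.
Together with~\eqref{eq:R}, this shows that $\va U$ is an $(\eps,\delta)$-upper bound.

\subsection{Counting the scenarios}

The \emph{cost} of a call is the number of queries plus the number of calls to $\Value$ that it generates, including itself if it is one.
The \emph{height} of a node is its distance to the leaves.
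Set
\[
H=64(J+1)r^8,\qquad A=256(b+1)u^2He^r .
\]

\begin{proposition}\label{pr:cost}
At a node of height $h$, the expected cost of $\Value(k,n)$ is at most $A^ke^{\sigma h}$.
\end{proposition}

\begin{proof}
For $k=0$ the cost is $1$.
Suppose that the bound holds for some index $k'$.
At step $d$ of $\Coin(k',n)$ the walk has height $h-d$, so a draw has expected cost at most $(J+1)A^{k'}e^{\sigma(h-d)}$.
Since
\[
\sum_{d\ge0}(d+1)^2e^{-\sigma d}\le\frac2{(1-e^{-\sigma})^3}\le\frac{16}{\sigma^3}=16r^6,
\]
the expected cost of $\Coin(k',n)$ is at most $HA^{k'}e^{\sigma h}$.

Now let $k\ge1$, and suppose that the bound holds for all $k'<k$.
As $Y_{k-i}\ge\eta$, the $i$-th loop of $\Value(k,n)$ makes on average at most $N_i(b+1)/\eta=4\cdot16^iu^2(b+1)e^r$ calls to $\Coin$.
These calls are independent and identically distributed, and their number is a stopping time.
By Wald's identity, the expected cost of $\Value(k,n)$ is at most
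\[
1+4u^2(b+1)e^rH\,A^ke^{\sigma h}\sum_{i\ge1}\Big(\frac{16}{A}\Big)^i\le1+\frac12A^ke^{\sigma h}\le A^ke^{\sigma h}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of~\eqref{eq:upper}]
Applied to~\eqref{eq:U}, Proposition~\ref{pr:cost} gives $\log\cN(\eps,\delta)\le\sigma T+R\log A$.
We have $\log A\le r+\kappa'\log(rJ)$ for a universal constant $\kappa'$.
Furthermore,
\[
\log a\ge\frac r{m+M},\qquad-\log\Lambda\le\frac{C_{[T]}+2\sigma T}{m-M},
\]
because $x\le-\log(1-x)\le x/(1-x)$ and $\bar C_n\le M$.
Since $R$ is minimal in~\eqref{eq:R},
\[
rR\le\frac{m+M}{m-M}\big(C_{[T]}+2\sigma T\big)+(m+M)\log\frac{m+M+2\log(6/\delta)}{\eps}+r .
\]
The first fraction equals $\frac{r+1}{r-1}\le1+\frac4r$.
As $m+M\le3re^r$, the last two terms are at most a universal constant times $e^{2r}\log(\log(6/\delta)/\eps)$.
We conclude by multiplying by $(\log A)/r$, adding $\sigma T$, and using $1\le\log(rJ)\le2r$.
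\end{proof}

\begin{remark}
Proposition~\ref{pr:cost} also controls the work done between queries.
In real arithmetic, it amounts to $O(R+J)$ operations and random draws, and at most one evaluation of $\varphi_n$ and $q_n$, per unit of cost.
The constants $C_t$, $p_t$, $\chi$ and $S_0$ do not depend on $f$ and are computed beforehand.
\end{remark}

\subsection{Examples}

Consider first a policy produced by SDDP, together with its lower bound $\underline V$, both rescaled as $f$ is.
A query solves one linear program per stage.
We may stop when $\va U-\underline V\le2\eps$.
With probability at least $1-\delta$, this test rejects if $V(n_0)-\underline V>2\eps$, and accepts if $V(n_0)-\underline V\le\eps$.
It uses $e^{C_{[T]}+o(T)}$ simulations, and the dimension of the state enters only through the size of the stage problems.

Table~\ref{tab} gives the growth factor $e^{C(\alpha,\beta)}$ for the nine mean-$\avar$ measures tested in~\cite{CL23}.
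It does not depend on $J$, and it can be much smaller than the largest density $\bar\gamma$.
For instance, with $J=80$ and $(\alpha,\beta)=(0.3,0.5)$, each additional stage multiplies the size of the tree by $80$, but the asymptotic growth factor of $\cN$ is only $1.297$.
As $\beta\to1$, we have $C(\alpha,\beta)\sim(1-\beta)^2(1-\alpha)/(2\alpha)$: the exponent is quadratic in the weight of the $\avar$ term, whereas $\log\bar\gamma$ is linear in it.
For a non-uniform reference probability, or when $\alpha J$ is not an integer, $C(\alpha,\beta)$ is still an upper bound on the capacity.
Indeed, all densities have mean $1$ and lie in $[\beta,\bar\gamma]$, and $y\log y$ is convex.

\begin{table}[ht]
\centering
\begin{tabular}{c ccc}
\toprule
 & $\beta=0.1$ & $\beta=0.5$ & $\beta=0.9$\\
\midrule
$\alpha=0.1$ & 6.064 (9.10) & 1.870 (5.50) & 1.037 (1.90)\\
$\alpha=0.3$ & 2.438 (3.10) & 1.297 (2.17) & 1.011 (1.23)\\
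$\alpha=0.5$ & 1.640 (1.90) & 1.140 (1.50) & 1.005 (1.10)\\
\bottomrule
\end{tabular}
\caption{Optimal growth factor $e^{C(\alpha,\beta)}$ per stage, from~\eqref{eq:Cab}, with $\bar\gamma$ in parentheses.}\label{tab}
\end{table}

We end with the limits of the result.
The constants in Algorithms~\ref{alg:value} and~\ref{alg:coin} are very large, so these algorithms establish the exponent and are not meant for practical horizons.
The lower bound concerns oracle access, and does not apply to methods that exploit a small state dimension, such as those of~\cite{PMF13,CL23}.
The true second-order term in Corollary~\ref{cor:main} remains open.
So does the case of continuous noise, since~\eqref{eq:upper} is sharp only when $\log J$ is small compared with $\log T$.

\begin{thebibliography}{GDMMV19}
\small
\bibitem[ADEH99]{ADEH99} P.~Artzner, F.~Delbaen, J.-M.~Eber and D.~Heath. Coherent measures of risk. \emph{Mathematical Finance}, 9:203--228, 1999.
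\bibitem[BDZ17]{BDZ17} R.~Baucke, A.~Downward and G.~Zakeri. A deterministic algorithm for solving multistage stochastic programming problems. \emph{Optimization Online}, 2017.
\bibitem[BJK20]{BJK20} C.~Beck, A.~Jentzen and T.~Kruse. Nonlinear Monte Carlo methods with polynomial runtime for high-dimensional iterated nested expectations. arXiv:2009.13989, 2020.
\bibitem[CD18]{CD18} S.~Chatterjee and P.~Diaconis. The sample size required in importance sampling. \emph{Annals of Applied Probability}, 28:1099--1135, 2018.
\bibitem[CG18]{CG18} Y.~Chen and D.~A.~Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.
\bibitem[CL23]{CL23} B.~F.~P.~da Costa and V.~Lecl\`ere. Dual SDDP for risk-averse multistage stochastic programs. \emph{Operations Research Letters}, 51, 2023. arXiv:2107.10930.
\bibitem[Csi75]{Csi75} I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Annals of Probability}, 3:146--158, 1975.
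\bibitem[Gal68]{Gal68} R.~G.~Gallager. \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem[GDMMV19]{GDMMV19} J.-B.~Grill, O.~Darwiche Domingues, P.~M\'enard, R.~Munos and M.~Valko. Planning in entropy-regularized Markov decision processes and games. \emph{NeurIPS}, 2019.
\bibitem[GSC23]{GSC23} V.~Guigues, A.~Shapiro and Y.~Cheng. Risk-averse stochastic optimal control: an efficiently computable statistical upper bound. \emph{Operations Research Letters}, 51, 2023. arXiv:2112.09757.
\bibitem[Hub17]{Hub17} M.~Huber. A Bernoulli mean estimate with known relative error distribution. \emph{Random Structures \& Algorithms}, 50:173--182, 2017.
\bibitem[KM15]{KM15} V.~Kozm\'ik and D.~P.~Morton. Evaluating policies in risk-averse multi-stage stochastic programming. \emph{Mathematical Programming}, 152:275--300, 2015.
\bibitem[KMN02]{KMN02} M.~Kearns, Y.~Mansour and A.~Y.~Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning}, 49:193--208, 2002.
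\bibitem[KV05]{KV05} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71:291--307, 2005.
\bibitem[Lan22]{Lan22} G.~Lan. Complexity of stochastic dual dynamic programming. \emph{Mathematical Programming}, 191, 2022.
\bibitem[LCC$^+$20]{LCCLP20} V.~Lecl\`ere, P.~Carpentier, J.-P.~Chancelier, A.~Lenoir and F.~Pacaud. Exact converging bounds for stochastic dual dynamic programming via Fenchel duality. \emph{SIAM Journal on Optimization}, 30:1223--1250, 2020.
\bibitem[Lec26]{Lec26} V.~Lecl\`ere. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713, 2026.
\bibitem[PB79]{PB79} M.~L.~Puterman and S.~L.~Brumelle. On the convergence of policy iteration in stationary dynamic programming. \emph{Mathematics of Operations Research}, 4:60--69, 1979.
\bibitem[PMF13]{PMF13} A.~Philpott, V.~de Matos and E.~Finardi. On solving multistage stochastic programs with coherent risk measures. \emph{Operations Research}, 61:957--970, 2013.
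\bibitem[PP91]{PP91} M.~V.~F.~Pereira and L.~M.~V.~G.~Pinto. Multi-stage stochastic optimization applied to energy planning. \emph{Mathematical Programming}, 52:359--375, 1991.
\bibitem[Rus10]{Rus10} A.~Ruszczy\'nski. Risk-averse dynamic programming for Markov decision processes. \emph{Mathematical Programming}, 125:235--261, 2010.
\bibitem[Sha57]{Sha57} C.~E.~Shannon. Certain results in coding theory for noisy channels. \emph{Information and Control}, 1:6--25, 1957.
\bibitem[SHK26]{SHK26} B.~\c{S}en, Y.~Hu and D.~Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075, 2026.
\bibitem[SN05]{SN05} A.~Shapiro and A.~Nemirovski. On complexity of stochastic programming problems. In \emph{Continuous Optimization}, pages 111--146. Springer, 2005.
\bibitem[STCS13]{STCS13} A.~Shapiro, W.~Tekaya, J.~P.~da Costa and M.~P.~Soares. Risk neutral and risk averse stochastic dual dynamic programming method. \emph{European Journal of Operational Research}, 224:375--391, 2013.
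\bibitem[Tod09]{Tod09} E.~Todorov. Efficient computation of optimal actions. \emph{Proceedings of the National Academy of Sciences}, 106:11478--11483, 2009.
\end{thebibliography}

\appendix
\section{Moments of the noise}

\begin{lemma}\label{le:noise}
The law $\nu$ of~\eqref{eq:nu} satisfies $\EE\,e^{u|\va\xi_0|}\le6$ and condition~\eqref{eq:noise}.
\end{lemma}

\begin{proof}
Fix $i$, and write $v=4^iu$ and $N=N_i=2v^2$.
The moments of the Gamma distribution give
\[
\EE\Big(\frac N{\va\Gamma_i}\Big)^v=\prod_{l=1}^v\Big(1-\frac lN\Big)^{-1}\le e^{2v^2/N}=e,\qquad
\EE\Big(\frac{\va\Gamma_i}N\Big)^v=\prod_{l=0}^{v-1}\Big(1+\frac lN\Big)\le e,
\]
where we used $-\log(1-x)\le2x$ for $0\le x\le1/2$.
Thus $\va\psi_i:=4^iu\,|\log(N_i/\va\Gamma_i)|$ satisfies $\EE\,e^{\va\psi_i}\le2e$.
Since $a\le2$, we have $u|\va\xi_0|\le\sum_{i=1}^R2^{-i}\va\psi_i$.
These weights sum to less than $1$, so convexity of the exponential gives $\EE\,e^{u|\va\xi_0|}\le2e\le6$.

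Summing over the $J+1$ copies, $\EE\,e^{u\va\zeta}\le6(J+1)\le e^{\sigma u}$, by the choice of $u$.
Jensen's inequality extends this to $\EE\,e^{v'\va\zeta}\le e^{\sigma v'}$ for all $v'\in[0,u]$, and $u\ge2r$.
\end{proof}

\end{document}
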